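# Dynamics on Arenas: Forbidden Minors for Equilibria and Termination in Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one target games, a model of interdomain routing in which every state of a directed graph picks a next hop and ranks its routes to a common target. We ask which minors the graph must avoid for these games to behave well under *all* preferences. First, we show that every game on a graph has an equilibrium if and only if no cycle of the graph has three exits. This excludes a single minor, the graph of the classical BAD GADGET; for connected undirected networks, it excludes $K_4$. On such graphs, random best replies converge almost surely. The condition can be tested in polynomial time, and an equilibrium can then be computed in polynomial time when the permitted routes are listed explicitly. Second, we determine all minimal graphs on which improvements made one at a time can cycle: they are the same graph and three infinite families.

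## 1 Introduction

Games on graphs are a standard model of the Border Gateway Protocol (BGP). Each network is a player who selects a neighbour to forward its traffic to, and has its own preferences over the resulting routes. The links between networks change slowly, whereas the preferences are private and can be rewritten at any time. It is therefore useful to know what the links alone guarantee.

As an example, take three providers, each linked to the destination and to the other two. If each prefers the two-hop route through the next provider to its direct route, and accepts no other route, then no routing is stable. This is the BAD GADGET [8]. Now remove one link between two providers. The network can still oscillate, but we will see that it has a stable routing whatever the policies are.

Brihaye, Geeraerts, Hallet, Monmege and Quoitin [2] introduced minors of games, and proved that termination of better reply dynamics passes from a game to its minors. This suggests a question in the style of Kuratowski's theorem. Call the underlying graph of a game its *arena*. *What are the forbidden minors of the arenas on which every game has an equilibrium, or on which a given dynamics always terminates?*

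We obtain the following answers for the one target games of [2]. Here $W_k$ is a directed cycle of $k$ states, each having an edge to the target, and seesaws are three infinite families defined in Section 4.

| Property required of every game on the arena | Forbidden minors |
|---|---|
| Concurrent updates terminate (Proposition 3) | $W_2$ |
| Updates made one at a time terminate (Theorem 7) | $W_3$ and the seesaws |
| An equilibrium exists (Theorem 4) | $W_3$ |
| Random updates terminate almost surely (Theorem 4) | $W_3$ |

The first line is easy, and amounts to the reducible flow graphs of Hecht and Ullman [10]. The other lines are, to our knowledge, new. The last one concerns the probabilistic termination proposed as future work in [2]. In Section 5, we treat undirected networks and give the polynomial-time algorithms.

Earlier guarantees mostly constrain the policies. The absence of a dispute wheel [8] and the Gao–Rexford conditions [7] force the stable routing to be unique. Cittadini *et al.* [3] characterise safety when the rankings are fixed and the filters vary. Engelberg and Schapira [5] and Laekhanukit *et al.* [11] reach equilibria for particular classes of policies, and Donnelly *et al.* [4] study the complexity of restricted variants. Our condition allows arbitrary rankings and filters, dispute wheels, and exponentially many equilibria. It is also necessary for a guarantee that depends on the arena only. Questions of this form have been studied for stable matchings [1] and for weighted congestion games [12].

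The longer proofs are given in full in the Appendix.

## 2 Preliminaries

**Arenas.** An *arena* $\mathcal A$ is a finite directed graph without loops, possibly with parallel edges. It has a *target* $\bot$ without outgoing edges, which every state can reach. We write $V$ for the set of the other states. Paths and cycles are directed and simple, and paths using different parallel edges are different. A *route* is a path ending in $\bot$, and $P[u,v]$ is the part of a path $P$ from $u$ to $v$. We write $X-x$ and $X+x$ for removing and adding one element.

An *exit* of a set $X\subseteq V$, or of a cycle, is a state $x\in X$ having a route that avoids $X-x$. We constantly use the following fact: *if a route meets $X$, its last state in $X$ is an exit of $X$*. A state $v\in V$ *dominates* a state $w\neq v$ if all routes from $w$ visit $v$.

**Minors.** A *minor* of $\mathcal A$ is obtained by repeating two operations:

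- passing to a subgraph which is an arena with the same target;
- *contracting* a state with a single outgoing edge, that is, deleting it, redirecting its incoming edges to its successor, and discarding loops.

These are the operations of [2], except that we let contractions create parallel edges.

Suppose that every state of $T\subseteq V$ has a route inside $T+\bot$. We can then keep a tree of such routes and contract it. We call this *freezing* $T$. It turns every edge entering $T$ into an edge to $\bot$.

**Lemma 1.** *For $k\geq2$, an arena has $W_k$ as a minor if and only if one of its cycles has at least $k$ exits.*

*Proof.* Given such a cycle, keep it together with routes witnessing $k$ exits. Freeze the states off the cycle and contract the other states of the cycle. Conversely, undoing either operation turns a cycle with $k$ exits into a cycle with at least $k$ exits. ∎

**One target games.** In a *game* on $\mathcal A$, each state $v\in V$ is a player. It has a set of *permitted* routes from $v$, with a total preorder in which equivalent routes have the same first edge. Nontrivial suffixes of permitted routes are permitted. All other plays, including the infinite ones, are *forbidden*: they are equivalent, and worse than every permitted route.

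A *profile* $\sigma$ selects one outgoing edge for each player. Following these edges from $v$ gives the *outcome* of $v$. An *update* of $v$ is a change of its edge that strictly improves its outcome. It is a *best reply* if no other edge does better. A player is *stable* if it has no update, and an *equilibrium* is a profile in which all players are stable.

**Game dynamics.** We use the four positional dynamics of [2]. In a step of $\mathsf{P1}$, one player performs an update. In a step of $\mathsf{PC}$, a nonempty set of players do so simultaneously, each judging its update against the current profile. The dynamics $\mathsf{bP1}$ and $\mathsf{bPC}$ are their restrictions to best replies.

A dynamics *terminates* if it has no infinite path. An infinite path is *fair* unless, from some point on, some player is always unstable and never updates. A dynamics *fairly terminates* if it has no fair infinite path. It *terminates almost surely* if, from every profile, uniformly random steps reach an equilibrium with probability one.

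**Lemma 2.** *Let $\mathcal A'$ be a minor of $\mathcal A$. If some game on $\mathcal A'$ has no equilibrium, then the same holds for some game on $\mathcal A$. Likewise for having an infinite path, or a fair infinite path, in a given dynamics.*

*Proof.* If $\mathcal A'$ is a subgraph, forbid all routes that use a deleted edge. No update selects such an edge, so paths and their fairness are preserved. In an equilibrium of the new game, a player using a deleted edge has no permitted route available. Moving it to a remaining edge affects only forbidden plays. An equilibrium of the new game thus yields one on $\mathcal A'$.

Now suppose that $\mathcal A'$ is obtained by contracting $v$, with edge $(v,w)$. By the first case, we may assume that there is no edge $(w,v)$. The routes from states other than $v$ then correspond bijectively, and we transfer the preferences. Let $v$ permit the extensions of the permitted routes of $w$, or its only route if $w=\bot$. The dynamics of the two games are isomorphic. ∎

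## 3 Exits: existence of equilibria

On $W_k$, let each player prefer the two-edge route through its successor to its direct route, and forbid the rest. In an equilibrium, a player goes directly to $\bot$ exactly when its successor does not. For $k=3$, this is the BAD GADGET, which has no equilibrium. For $k=2$, it is the game DISAGREE, where both players can switch back and forth simultaneously along a fair cycle of $\mathsf{bPC}$ [2, 8].

**Proposition 3.** *If $\mathcal A$ has no $W_2$ minor, then $\mathsf{PC}$ terminates for every game on $\mathcal A$. Otherwise, there is a game on $\mathcal A$ for which even $\mathsf{bPC}$ does not fairly terminate.*

*Proof.* The second claim follows from Lemma 2. For the first, the only exit of a cycle dominates its other states, so its edge on the cycle begins no route. Hence the edges that begin a route form an acyclic graph, and updates select only such edges.

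We argue by induction along this graph, counting all forbidden plays as one outcome. Once the successors of $v$ have constant outcomes, each edge of $v$ has a constant value for $v$. So $v$ updates finitely often, and its outcome becomes constant too. ∎

With two exits, oscillations are possible. Our first main result says that they can always be escaped.

**Theorem 4.** *For an arena $\mathcal A$, the following are equivalent:*

1. *no cycle has three exits, that is, $W_3$ is not a minor of $\mathcal A$;*
2. *every game on $\mathcal A$ has an equilibrium;*
3. *in every game on $\mathcal A$, from every profile, some path of $\mathsf{bP1}$ leads to an equilibrium.*

*In that case, all four dynamics terminate almost surely for every game on $\mathcal A$.*

For general finite games, even the existence of an equilibrium in every subgame does not imply that one is reachable from every profile (see [6]).

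Our proof sets one player aside, stabilises the others, and lets that player move, as is classical for stable matchings [13]. The danger is that the reactions of the others destroy the route which this player has just chosen. We show that this would require a third exit.

Say that $\sigma$ *drains* $U\subseteq V$ if, for every edge $(u,w)$ with $u\in U$ and $w\notin U$, the outcome from $w$ avoids $U$. Changes of strategy inside $U$ preserve this property.

**Lemma 5.** *Assume that no cycle has three exits. Let $\sigma$ drain $U$, let $a$ be an exit of $U$, and let all players of $U-a$ be stable. Let $\tau$ result from an update of $a$, giving $a$ the route $P$. Let $I$ be the set of states of $U\setminus P$ that can reach $a$ by a path inside $(U\setminus P)+a$.*

*Then $\tau$ drains $I$. Moreover, in every profile $\tau'$ that agrees with $\tau$ outside $I$, the outcome of $a$ is $P$ and all players of $U\setminus(I+a)$ are stable.*

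*Proof.* Let $J=U\setminus(I+a)$. A state of $J$ outside $P$ has no edge into $I+a$, and a state of $J$ on $P$ follows $P$. So the outcomes from $J$, like those from the successors of $U$ outside $U$, avoid $I+a$. They are the same in $\sigma$, $\tau$ and $\tau'$. It follows that $\tau$ drains $I$. The outcome of $a$ in $\tau'$ is $P$, since $I$ avoids $P$.

Suppose that $y\in J$ has an update in $\tau'$. It had none in $\sigma$, so the update selects an edge $(y,w)$ with $w\in I+a$. Hence $y$ lies on $P$. The outcome $Q$ of $w$ in $\tau'$ is a route avoiding $y$. Every state of $P[a,y]$ leads to $y$ in $\tau'$, so $Q$ avoids $P[a,y]$. In particular, $w\in I$.

Form a cycle from $P[a,y]$, the edge $(y,w)$, and a path from $w$ to $a$ inside $I+a$. This cycle lies in $U$, so $a$ is one of its exits. The rest of $P$ shows that $y$ is another. The last state of $Q$ on the cycle is in $I$, and is a third exit. This is a contradiction. ∎

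*Proof of Theorem 4.* Clearly (3) implies (2), and (2) implies (1) by Lemmas 1 and 2. Assume (1). We prove the following by induction on $|U|$: if $\sigma$ drains $U$, then finitely many best replies of players in $U$ make all of $U$ stable. Taking $U=V$ gives (3).

Suppose that some player of $U$ is unstable. We may assume that some $a\in U$ has a finite outcome whose first edge leaves $U$. Otherwise all outcomes from $U$ are infinite, and any best reply in $U$ creates such a player. This state $a$ is an exit of $U$, and the profile drains $U-a$. By induction, we stabilise $U-a$.

Now, as long as $a$ is unstable, let it play a best reply, and then stabilise the set $I$ of Lemma 5 by induction. After each round, all of $U-a$ is stable again, and the outcome of $a$ has strictly improved. So there are finitely many rounds.

Finally, a step of $\mathsf{bP1}$ is a step of all four dynamics. Each of them is therefore a finite Markov chain in which an absorbing state is reachable from everywhere. ∎

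## 4 Seesaws: termination of the one-step dynamics

We now ask when *every* sequence of single updates is finite. Excluding $W_3$ is necessary, but it is not enough.

**Definition 6.** An *end* $(x,c)$ is one of the following:

- a *plain end*: one state $x=c$ with two parallel edges to $\bot$;
- a *split end*: two states $x$ and $c$, with two parallel edges from $x$ to $c$ and one edge from $c$ to $\bot$.

A *seesaw* consists of a left end $(x',c')$, a right end $(x,c)$, *relays* $r_1,\dots,r_k$ with $k\geq0$, and the edges of the two paths
$$c'\to r_1\to\dots\to r_k\to x \qquad\text{and}\qquad c\to r_k\to\dots\to r_1\to x'.$$

Up to symmetry, there are three seesaws for each $k$. The smallest one is $W_2$ with its two edges to $\bot$ doubled.

**Theorem 7.** *For an arena $\mathcal A$, the following are equivalent:*

1. *$\mathsf{P1}$ terminates for every game on $\mathcal A$;*
2. *$\mathsf{P1}$ fairly terminates for every game on $\mathcal A$;*
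3. *neither $W_3$ nor any seesaw is a minor of $\mathcal A$.*

*Moreover, all proper minors of $W_3$ and of the seesaws satisfy (1).*

Thus the list is irredundant, and no finite list of forbidden minors can replace it. We first check that seesaws oscillate.

**Lemma 8.** *Every seesaw carries a game with a fair cycle of $\mathsf{P1}$.*

*Proof.* Let $f,g$ be the parallel edges at $x$, and $f',g'$ those at $x'$. Permit all routes, and choose strict rankings satisfying the following conditions and their mirror images.

- A relay prefers its routes through $f$ or $f'$ to those through $g$ or $g'$.
- The state $c$ ranks its route through $f'$ first and its route through $g'$ last.
- Of its two routes that stay in the right end, $x$ prefers the one through $g$.
- If the right end is split, $x$ prefers $f$ to $g$ when they are followed by the same route to the left.

Start with $c'$ and the relays pointing right, and with $x$ playing $f$. If the right end is split, $c$ points to $\bot$. If the left end is split, $x'$ plays $g'$. The following moves are updates, in this order:

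1. $x'$ moves to $f'$, if its end is split;
2. $x$ moves to $g$;
3. $c'$ moves to $\bot$, using $f'$ if its end is plain;
4. $r_1,\dots,r_k$ and then $c$ turn to the left.

We have reached the mirror image of the initial profile, and the mirrored moves close the cycle. Every player moves, so the cycle is fair. ∎

For the converse, we remove the preferences from the problem. A state is *exposed* if it has two different routes with the same first edge. An arena is *restless* if $V$ is strongly connected, $|V|\geq2$, and every state with at least two outgoing edges is exposed.

**Lemma 9.** *If a game on $\mathcal A$ has a cycle of $\mathsf{P1}$, then $\mathcal A$ has a restless minor. This minor is obtained from edges played along the cycle by freezing states whose outcome is constant.*

*Proof.* Call a state *active* if its outcome varies along the cycle. An update gives a finite outcome to every state whose outcome it changes. So active states have finite outcomes throughout the cycle.

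Consider the graph of played edges. Choose a strongly connected component $S$ of active states from which no other active state is reachable. The played edges leaving $S$ lead to constant routes. Keep these routes and the played edges of $S$, and freeze the routes.

A state $v\in S$ with two remaining edges updates at some step, and so improves. Since the cycle closes, its outcome gets worse at another step, at which a different player on its route updates. That player is active, hence in $S$. The routes of $v$ before and after this step show that $v$ is exposed. Finally, some state of $S$ updates, so this argument also gives $|S|\geq2$. ∎

**Lemma 10.** *A restless arena has $W_3$ or a seesaw as a minor.*

The proof, in Appendix A, takes two routes that branch as late as possible. It then finds the last state on them from which one can turn back. The fact that this state is exposed supplies a second branching, and the two branchings become the ends of a seesaw.

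*Proof of Theorem 7.* Clearly (1) implies (2). The BAD GADGET has no equilibrium, so offering updates in round-robin order gives a fair infinite path. Together with Lemmas 2 and 8, this shows that (2) implies (3). Lemmas 9 and 10 show that (3) implies (1). Minimality is proved in Appendix A. ∎

In a seesaw with two split ends, every state has exactly two edges, so all updates are best replies. This gives the following consequence.

**Corollary 11.** *The class of arenas on which $\mathsf{bP1}$ terminates for every game also has infinitely many minimal forbidden minors. They include all seesaws with two split ends.*

## 5 Applications to interdomain routing

**Undirected networks.** A connected undirected graph with a chosen destination gives an arena, in which each link is directed both ways except out of the destination.

**Corollary 12.** *Every game on this arena has an equilibrium if and only if the graph has no $K_4$ minor in the usual sense. In particular, the answer does not depend on the destination.*

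*Proof.* A cycle with three exits, together with their routes, gives a $K_4$ minor.

Conversely, extend the branch sets $X_0,\dots,X_3$ of a $K_4$ minor so that they cover the graph, and assume that $\bot\in X_0$. Take a cycle made of one path in each of $X_1,X_2,X_3$. Each of these three paths can be joined to $\bot$ inside $X_i\cup X_0$, and so contains an exit. Theorem 4 concludes. ∎

This covers the example of the introduction.

**Checking a topology and computing a stable routing.** The recursion that proves Theorem 4 does not by itself give a polynomial bound. A decomposition of the arena does.

**Theorem 13.** *One can decide in polynomial time whether an arena has a cycle with three exits. If it has none, an equilibrium of any game on it can be computed in time polynomial in the size of the arena and of the explicit lists of permitted routes.*

The proof is in Appendix B. After dominated states are removed, the cycles group into blocks, each of which has exactly two exits and is determined by them. This leaves polynomially many subproblems.

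**Griffin *et al.*: three exits are hard.** The bound of two exits cannot be raised. The reduction of [8] adapts to show that the existence of an equilibrium is NP-complete when all cycles have at most three exits.

Given a 3-CNF formula, take a copy of DISAGREE for each variable, and name its two states after the two literals. In an equilibrium, exactly one of them goes directly to $\bot$, and we call it true. For each clause, take a BAD GADGET, and give one of its states edges to the literals of the clause. That state ranks the three new two-edge routes above its other routes. The gadget can be stabilised exactly when one of its literals is true.

## 6 Perspectives

Several questions remain. We have not determined the full list of forbidden minors for the termination of $\mathsf{bP1}$; Corollary 11 only shows that it is infinite. We also do not know whether the paths in Theorem 4 can be chosen of polynomial length, or whether Theorem 13 extends to preferences given by a comparison oracle. Finally, the players of [2] see the current routes at once. Existence of equilibria does not depend on this convention, but our convergence results do not cover delayed route announcements.

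## A Appendix to Section 4

### A.1 Forks

In A.1 and A.2, we assume that no cycle has three exits. By Lemma 1, this also holds in every minor.

A *fork* at $x$ consists of two routes from $x$ that have different first edges and coincide from their next common state on (which may be $\bot$). We identify a fork with its set $Z$ of states other than $\bot$. A state of $Z$ is *common* if it lies on both routes.

Any two routes from $x$ with different first edges yield a fork containing the whole first route: follow the second until it meets the first, and then follow the first.

**Lemma 14.** *Let $Z$ be a fork at $x$, and let $(z,w)$ be an edge with $z\in Z$ and $w\notin Z$. If $w$ has a route avoiding $Z$ and a path to $x$ avoiding $Z-x$, then $z$ is common.*

*Proof.* Otherwise, consider the cycle that follows the fork from $x$ to $z$, goes to $w$, and returns to $x$ by the given path. The other route of the fork makes $x$ an exit. The rest of the route through $z$ makes $z$ an exit. The route from $w$ gives a third exit, outside $Z$. ∎

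**Lemma 15.** *Let $Z$ and $Z'$ be disjoint forks at $x$ and $x'$. Suppose that there is a path $L$ from $Z$ to $x'$ avoiding $Z'-x'$, and a path $R$ from $Z'$ to $x$ avoiding $Z-x$. Then the arena has a seesaw minor.*

*Proof.* Shorten the paths so that $L$ meets $Z$ only in its first state $c$, and $R$ meets $Z'$ only in its first state $c'$. Their inner states then avoid $Z\cup Z'$.

The second state of $L$ has a route avoiding $Z$, through $x'$ and $Z'$. It also reaches $x$ while avoiding $Z-x$, through $x'$, $c'$ and $R$. By Lemma 14, $c$ is common, and symmetrically so is $c'$.

Among such pairs of paths with the same endpoints, choose $L$ and $R$ so that $L\cup R$ has the fewest edges. If an inner state $u$ precedes an inner state $v$ on both paths, then $L[u,v]=R[u,v]$. Otherwise, replacing $L[u,v]$ by $R[u,v]$ and removing cycles would save an edge. Hence the maximal common subpaths of the interiors occur in opposite orders on $L$ and $R$.

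Keep only the two forks and the two paths, and contract every state with a single outgoing edge. Each maximal common subpath becomes a relay. The fork $Z$ becomes a plain end if $c=x$, and a split end otherwise. The same holds for $Z'$. ∎

### A.2 Proof of Lemma 10

Let $a$ be a state with an edge $e$ to $\bot$. By strong connectivity it has another edge, so it is exposed. Among all pairs of different routes from $a$, choose $P_1,P_2$ with the longest common prefix $R$. This prefix ends at a state $x\neq a$. We may assume that, from $x$ on, the two routes form a fork $Z$.

Let $K$ be the set of states that reach $a$ by a path avoiding $Z$. In particular $a\in K$ and $K\cap Z=\emptyset$. The following properties are immediate:

- every state of $K$ has a route inside $K+\bot$ that ends with $e$;
- $K\cap R$ is an initial segment of $R$;
- a state with a successor in $K$ belongs to $K\cup Z$.

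By strong connectivity, some state of $Z$ has a successor in $K$. By Lemma 14, all such states are common. Let $m$ be the last of them. Let $M$ be the set of states preceding $m$ on $P_1$ or $P_2$, and let $N$ be the set of states other than $\bot$ that follow it.

**Claim 1.** *If an edge $(z,w)$ from $Z$ to $K$ begins two different routes, then there is a seesaw minor.*

We can take one of these routes, $Q_1$, to continue inside $K$ and end with $e$. Let $Q_2$ be another. Their common prefix ends at a state $y\in K$. Let $u$ be the first state of $Q_2$ after $z$ that lies in $Z+\bot$.

Suppose that $u$ precedes $z$ in the fork. Then $Q_2[z,u]$ and a path of the fork from $u$ to $z$ form a cycle with three exits:

- $z$, by the rest of the fork;
- the last state of $Q_1$ on the cycle, which is in $K$;
- the last state of $Q_2$ on the cycle, which is in $Z-z$.

This is impossible, so $u$ follows $z$ in the fork or equals $\bot$.

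Freeze the states of $Z$ that follow $z$. What remains of $Z$ is a fork at $x$. The routes $Q_1[y,\bot]$ and $Q_2[y,u]$ yield a fork at $y$ that is disjoint from $Z$ and contains $a$. Lemma 15 applies with the paths $Q_1[z,y]$ and $R$. This proves Claim 1.

**Claim 2.** *A route $Q$ from $m$ never visits $K\cup M$ after visiting $N$.*

Otherwise, take a segment $Q[z,u]$ with $z\in N$, $u\in K\cup M$, and no inner state in $N\cup K\cup M$. Its inner states avoid $P_1$ and $P_2$. If $u\in K$, then the successor of $z$ on $Q$ is in $K$, contrary to the choice of $m$. So $u\in M\setminus K$.

Choose $P_i$ containing both $u$ and $z$. The cycle formed by $P_i[u,z]$ and $Q[z,u]$ contains $m$ and avoids $K$. So $m$ is an exit, through $K$. The state $z$ is an exit, by the rest of $P_i$. The last state of $Q$ on the cycle comes after both $m$ and $z$ on $Q$, and is a third exit. This proves Claim 2.

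**Claim 3.** *A route $Q$ from $m$ that visits $M$ also visits $K$.*

Suppose that $Q$ visits $u\in M\setminus K$, and choose $P_i$ containing $u$. Go from $m$ into $K$, and then towards $a$ inside $K$, until first meeting $R$ at a state $r$. Since $r\in K$, it precedes $u$ on $P_i$. Close a cycle with $P_i[r,m]$.

One exit of this cycle is $m$, by the rest of $P_i$. Another lies in $K$, by a route from $r$ inside $K+\bot$. The last state of $Q$ on the cycle is an exit different from $m$, so it is the one in $K$. This proves Claim 3.

**Conclusion.** By Claim 1, we may assume that every edge from $Z$ to $K$ begins only one route.

The state $m$ has an edge in the fork and an edge into $K$, so it is exposed. Let $Q_1,Q_2$ be different routes from $m$ whose common prefix ends at a state $y\neq m$. If both avoided $M$, prefixing them with $P_1[a,m]$ would contradict the choice of $R$. So we may assume that $Q_1$ visits $M$. By Claim 3, it visits $K$.

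Let $(z,w)$ be the edge by which $Q_1$ first enters $K$. Then $z\in Z$, and $Q_1[m,z]$ avoids $N$ by Claim 2. Since $(z,w)$ begins only one route, $y$ lies on $Q_1[m,z]$. In particular $z\neq m$, so $z$ is a common state preceding $m$.

Freeze $K\cup N$. The state $m$ now has two edges to $\bot$, which form a fork $\{m\}$. The parts of $Q_1$ and $Q_2$ from $y$ to their first frozen state or $\bot$ yield a fork at $y$ that contains $z$ and avoids $m$. Lemma 15 applies with the paths $Q_1[m,y]$ and $P_1[z,m]$. ∎

### A.3 Minimality in Theorem 7

In $W_3$ and in the seesaws, no state can be contracted. So every proper minor has fewer edges, and is a minor of a proper subgraph. The arena $W_3$ has six edges and every seesaw has at least six, so the proper minors of $W_3$ satisfy condition (3).

For a seesaw, it suffices by the construction in Lemma 2 to show that every cycle of $\mathsf{P1}$, in every game on it, plays all edges. Write $r_0=c'$ and $r_{k+1}=c$. Up to parallel edges, the seesaw has $k+1$ cycles, each joining some $r_i$ to $r_{i+1}$. The set $S$ of Lemma 9 is therefore the union of the cycles between $r_i$ and $r_j$, for some $i<j$.

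Only $r_i$ and $r_j$ have edges leaving $S$. By strong connectivity, the leftward edge of $r_j$ is played. It then begins a finite outcome, which must leave $S$ at $r_i$. Thus $r_i$ has two played edges, and it is exposed in the restless minor.

Two routes from $r_i$ with the same first edge in this minor go to the right, and they can branch only at the parallel edges of $x$. Hence $j=k+1$, and both of these edges are played. Symmetrically, $i=0$ and both parallel edges of $x'$ are played. So $S=V$. Each remaining edge is needed either for strong connectivity or for $r_i$ or $r_j$ to leave $S$. ∎

## B Appendix to Section 5

### B.1 Dominators and blocks

An arena is *reduced* if no state dominates another. Suppose that the set $H$ of states dominated by $v$ is nonempty. All edges leaving $H$ end in $v$. Let $\mathcal A_H$ be the arena on $H$ with target $v$. Let $\mathcal A/H$ be obtained by deleting $H$, redirecting the edges that enter $H$ to $v$, and discarding loops.

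**Lemma 16.** *The arena $\mathcal A$ has a cycle with three exits if and only if $\mathcal A_H$ or $\mathcal A/H$ has one.*

*Proof.* Both are minors of $\mathcal A$, which gives one direction. Conversely, a cycle inside $H$ keeps its exits in $\mathcal A_H$. A cycle inside $H+v$ through $v$ has only one exit. Any other cycle that meets $H$ passes through $v$, and so has no exit in $H$. Thus every other cycle projects, with all its exits, to a cycle of $\mathcal A/H$. ∎

For $U\subseteq V$, consider the strongly connected components with at least two states of the subgraph induced by $U$. A *block* of $U$ is a block, in the usual undirected sense, of one of these components. Blocks are strongly connected, and each cycle in $U$ lies in a block. Within a component, the blocks form a tree, glued at cut vertices.

The next proof combines the standard uncrossing of vertex cuts with an ear decomposition, as in [9].

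**Lemma 17.** *In a reduced arena in which no cycle has three exits, every block of every set $U$ has exactly two exits.*

*Proof.* Write $\varepsilon(X)$ for the number of exits of $X$. Since the arena is reduced, no single state of $V$ meets all routes from two different states. So $\varepsilon(X)\geq2$ whenever $|X|\geq2$. We first show that
$$|X\cap Y|\geq2 \quad\Longrightarrow\quad \varepsilon(X\cup Y)\leq\varepsilon(X)+\varepsilon(Y)-2. \tag{$*$}$$

Let $F(X)$ be the set consisting of $\bot$ and the states with a route avoiding $X$. The exits of $X$ are exactly the states outside $F(X)$ that have a successor in $F(X)$. Let $\Delta$ be the set of states outside $F(X)\cup F(Y)$ that have a successor in this union. Every route from $X\cap Y$ meets $\Delta$, so $|\Delta|\geq2$.

Each state of $\Delta$, and each exit of $X\cup Y$, is an exit of $X$ or of $Y$. An exit of $X\cup Y$ that lies in $\Delta$ is an exit of both. Counting gives $\varepsilon(X\cup Y)+|\Delta|\leq\varepsilon(X)+\varepsilon(Y)$, which proves $(*)$.

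Now let $B$ be a block. Choose a maximal strongly connected $X\subseteq B$ with two exits; any cycle of $B$ is a candidate. Suppose that $X\neq B$. No path of $B$ leaves $X$ and first returns to it at a different state. Such a path would close into a cycle sharing two states with $X$, and $(*)$ would enlarge $X$.

Hence, for $u\in B\setminus X$, all paths of $B$ from $X$ to $u$ or from $u$ to $X$ that meet $X$ only once do so at the same state $\varphi(u)$. Adjacent states outside $X$ have the same value of $\varphi$, and $\varphi(u)$ is the only possible neighbour of $u$ in $X$. So $\varphi(u)$ is a cut vertex of $B$, a contradiction. ∎

### B.2 Proof of Theorem 13: recognition

By Lemma 16, we can split the input into at most $|V|$ reduced arenas. For different states $a,b\in V$ of a reduced arena, let $D(a,b)$ be the set of states all of whose routes meet $\{a,b\}$. We test whether every block of $V$, and every block of each set $D(a,b)-a$, has exactly two exits. This takes polynomial time. By Lemma 17, the test succeeds if no cycle has three exits.

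Conversely, suppose that it succeeds, and let $C$ be a cycle. Then $C\subseteq D(a,b)$, where $a,b$ are the exits of the block of $V$ containing $C$. Choose a pair $a,b$ for which $D(a,b)$ contains $C$ and is as small as possible. If $a$ and $b$ both lie on $C$, they are its only possible exits.

Otherwise, say $a\notin C$. Then $C$ lies in a block of $D(a,b)-a$, with exits $c$ and $d$, and so
$$C\subseteq D(c,d)\subseteq D(a,b).$$
Since the arena is reduced, $a$ has a route avoiding $b$. The later states of this route are outside $D(a,b)$, so it avoids $c$ and $d$. Hence $a\notin D(c,d)$, contradicting the choice of $a,b$. ∎

### B.3 Proof of Theorem 13: computing an equilibrium

We compute an equilibrium in which all outcomes are finite. Let $\ell$ be the number of permitted routes.

**Reduced arenas.** We describe a procedure $\mathrm{Solve}(U)$. It assumes that every edge leaving $U$ leads to a state whose outcome is finite and avoids $U$. It changes only the strategies in $U$, and makes all players of $U$ stable, with finite outcomes. The main call is $\mathrm{Solve}(V)$.

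If $U$ is nonempty, choose a strongly connected component $S$ of $U$ with no edge to $U\setminus S$. We solve $S$ as follows, and then call $\mathrm{Solve}(U\setminus S)$. If $S$ is a single state, it takes a best edge.

Otherwise, we choose a block $B$ of $S$ with exits $a,b$ such that:

- $a$ has an edge leaving $S$;
- no state of $B-\{a,b\}$ has an edge leaving $B$;
- no state of $B-b$ is adjacent to $S\setminus B$.

If $S$ is a block, take $B=S$. Every state with an edge leaving $S$ is an exit, so Lemma 17 gives the three properties.

If $S$ is not a block, let $B$ be a leaf of the tree of blocks, with cut vertex $b$. A successor of $b$ in another block has a route avoiding $b$. This route leaves $S$ without entering $B$, and can then be continued outside $U$. So $b$ is an exit of $B$. The other exit $a$ is then the only state of $B-b$ with an edge leaving $B$, and such an edge leaves $S$.

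Let $a$ take a best edge among those leaving $S$, with outcome $p_a$, and call $\mathrm{Solve}(S-a)$. If $a$ is now stable, $S$ is solved.

Otherwise, run the rounds from the proof of Theorem 4 on $S$: while $a$ is unstable, it plays a best reply, and we call $\mathrm{Solve}(I)$ on the set given by Lemma 5. Every route that $a$ adopts beats $p_a$, so it runs inside $B$ to $b$ and then follows the outcome $p_b$ of $b$. Consequently $I\subseteq B-\{a,b\}$, and $p_b$ is a permitted route that avoids $B-b$ and never changes. After at most $\ell$ rounds, $S$ is solved, and all outcomes from $B-b$ pass through $b$.

We store the final strategies of $B-b$ in a table under the key $(a,p_a,p_b)$, where all forbidden values of $p_a$ count as one. When the same key occurs again, we copy these strategies instead of running the rounds.

To justify this, we first show that $a$ and $b$ determine $B$. Let $B^*$ be the block of $D(a,b)$ containing $a$ and $b$, so that $B\subseteq B^*$. An edge leaving $U$ ends at a state with a route avoiding $U$, hence outside $D(a,b)$. As $B^*$ is strongly connected, it follows that $B^*\subseteq U$, and so $B^*=B$.

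After copying, the players of $B-b$ have the same outcomes and the same options inside $B$ as when the entry was stored. The best option of $a$ outside $B$ also has the same value. So these players are stable. The edges from $b$ into $B-b$ lead to cycles, and all other outcomes and options of $b$ and of $S\setminus B$ are unchanged. So all of $S$ is stable.

It remains to bound the running time. Apart from filling table entries, a call on $U$ causes at most $|U|$ calls on nonempty sets, because $S-a$ and $U\setminus S$ are disjoint and omit $a$. There are at most $(|V|+\ell)\ell$ keys. Each entry is filled once, by at most $\ell$ calls that involve only smaller blocks. The total time is polynomial.

**General arenas.** Choose $v$ so that the set $H$ of states it dominates is nonempty and minimal. Then $\mathcal A_H$ is reduced. For each permitted route $p$ of $v$, consider the game on $\mathcal A_H$ in which a route $q$ is permitted and ranked as $qp$ is in the original game. Compute an equilibrium $\sigma_p$ of this game as above.

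We next define a game on $\mathcal A/H$. Suppose that a route uses an edge which originally entered $H$ at $h$, and then continues from $v$ along $p$. If $p$ is forbidden, so is this route. Otherwise, expand it by inserting the outcome of $h$ under $\sigma_p$, and give it the status and rank of its expansion. All other routes keep their status and rank. Permitted routes remain closed under suffixes. Their number does not increase, since expansion is injective.

Solve this smaller game recursively, and let $p$ be the outcome of $v$. Extend the solution to $H$ by $\sigma_p$ if $p$ is permitted, and by any tree directed towards $v$ otherwise. The players of $H$ are stable by construction. Any other player has the same permitted options as in the smaller game, since a finite play entering $H$ continues through $v$ along $p$. The result is therefore an equilibrium.

There are at most $|V|$ such reductions, and each solves at most $\ell$ games on a reduced arena. ∎
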